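# Reversing Direction in Sampling-Based Motion Planning with Drift: a Sharp Threshold for Linear Affine Systems with a Single Largest Controllability Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the connection radius $r$ of a roadmap on $N$ uniform samples can be before the robot loses the ability to turn around. We consider controllable linear affine systems with a time/energy cost whose largest controllability index $\nu\ge2$ occurs only once. This includes every controllable single-input system of dimension at least two. The velocity of the hardest coordinate to control then vanishes on a hyperplane, near which the roadmap is unusually sparse. For a collision-free trajectory with bounded control that starts and ends off this hyperplane and crosses it transversally, we prove a sharp threshold for being traced by the roadmap. It lies at $Nr^q\log N=\text{const}$, for an explicit integer $q$, so the logarithm divides the critical radius instead of multiplying it. The constant is an integral of the decay rate of an oriented percolation model. For $\nu\ge3$, with start and goal away from the hyperplane, and for all but countably many limits of $Nr^q\log N$, the costs returned by DFMT\* and DPRM\* converge to the value of a modified problem in which every reversal must exceed a minimum acceleration.

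## I. Introduction

A sampling-based planner joins two sampled states when the cost of steering from one to the other is below a radius $r$. The radius controls both the work done by the planner and the motions it can represent, so one wants to know how small it can be.

Without differential constraints the answer is well understood. In dimension $n$, a radius of order $(\log N/N)^{1/n}$ gives asymptotic optimality [1], [2]. Solovey and Kleinbort [3] used percolation to locate a critical radius of order $N^{-1/n}$, and named differential constraints as the next challenge.

For linear affine systems with drift, Webb and van den Berg [4] introduced optimal free-time steering into RRT\*. Schmerling, Janson and Pavone [5] proved that a radius of order $(\log N/N)^{1/\tilde D}$, with $\tilde D$ determined by the controllability indices, gives *probabilistic exhaustivity*: any given trajectory with clearance is traced by the roadmap with high probability. They deduced that their algorithms DFMT\* and DPRM\* are asymptotically optimal. Their approach has been extended to deterministic samples [6] and to differentially flat systems [7]. These kinodynamic results give sufficient conditions, obtained by placing a sample in every ball along the reference trajectory.

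Drift creates a difficulty that these arguments do not isolate. For the double integrator on a line, a state with velocity $v$ has on the order of $Nr^2(|v|+r)$ out-neighbors. Suppose $\chi=Nr^3$ is small. The roadmap may still be dense at typical states, but it is subcritical in a layer $|v|\lesssim r/\chi$, and every change of direction must cross this layer. A crossing takes about $1/\chi$ steps, so one attempt should succeed with probability $e^{-\text{const}/\chi}$. There are polynomially many places to try, which suggests a transition at $\chi\asymp1/\log N$.

*Statement of Contributions:* We prove that this transition occurs, and that it is sharp, for every controllable linear affine system whose largest controllability index $\nu\ge2$ occurs once. Put $q=\tilde D-\nu+2$ and

$$\beta_N=\frac{N\,r^q\log N}{\mu[\mathcal M_{\rm free}]},$$

where $\mu[\mathcal M_{\rm free}]$ is the volume of the free space. The initial state is assumed to lie off the zero-velocity hyperplane defined in Section II. We obtain three results.

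1. Each regular trajectory $\pi$, in the sense of Section II, has a critical value $\kappa[\pi]$ that depends only on the accelerations due to drift at its reversals. With high probability, $\pi$ is traced if $\liminf\beta_N>\kappa[\pi]$ and is not traced if $\limsup\beta_N<\kappa[\pi]$ (Theorem V.3).
2. DFMT\* and DPRM\* are asymptotically optimal when $r\to0$ and $\beta_N\to\infty$. This improves the radius of [5] by a power of $\log N$ if $\nu=2$, and by a power of $N$ if $\nu\ge3$. If the goal lies strictly across the hyperplane and $\beta_N$ tends to a small enough constant, both planners fail, although typical vertices have polynomially many neighbors (Theorem VI.2(a), (b)).
3. Suppose $\nu\ge3$, the closure of the goal misses the hyperplane, and $\beta_N\to\beta$. For all but countably many $\beta$, the returned cost converges to the optimum under an additional constraint: reversals must have acceleration exceeding a constant times $1/\beta$ (Theorem VI.2(c)).

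Several ideas come from earlier work. The cells of Lemma III.2 are versions of the perturbation balls of [5], swept along a trajectory. Reachable sets swept by a drift appear in [8], [9]. Balancing an exponentially rare event against polynomially many locations, with a rate integral as the sharp constant, is the mechanism of metastability in bootstrap percolation [10], [11]. Our impossibility proof uses a block argument of Hammersley–Simon–Lieb type [12].

*Organization:* Section II states the problem. Section III identifies the local limit of the roadmap, and Section IV studies that limit. Section V proves the threshold, and Section VI applies it to the planners. Sections VII and VIII give examples and conclusions.

## II. Problem Formulation

Consider the system and cost

$$\dot x=f(x)+Bu,\qquad f(x)=Ax+d,\qquad c[\pi]=\int_0^T(1+u^TRu)\,dt,$$

with $x\in\mathbb R^n$, unconstrained controls, and $R$ positive definite. Replacing $B$ by $BR^{-1/2}$, we take $R=I$. Let $c^*[x,x']$ be the least cost from $x$ to $x'$, over all durations and ignoring obstacles. Let $R^+[x,s]=\{x':c^*[x,x']<s\}$, and let $\bar x(t)$ be the zero-input trajectory from $x$.

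*Assumptions on system:* The pair $(A,B)$ is controllable, with controllability indices $\nu_k$. The largest index $\nu$ is at least $2$ and occurs exactly once. Put

$$\tilde D=\sum_k\frac{\nu_k(\nu_k+1)}2,\qquad q=\tilde D-\nu+2.$$

This $\tilde D$ is the exponent of [5]. Let $V_j$ be the column span of $[B,\dots,A^{j-1}B]$, with $V_0=\{0\}$. The assumption says that $Y=V_{\nu-1}$ is a hyperplane. Let $e$ be a unit normal to $Y$, and define

$$g=A^Te,\qquad w(x)=e^Tf(x),\qquad a(x)=g^Tf(x),\qquad Z=\{w=0\}.$$

The vector $g$ is orthogonal to $V_{\nu-2}$, and $g^TA^{\nu-2}B\ne0$. Hence $Z$ is an affine hyperplane. Along every trajectory,

$$\frac d{dt}e^Tx=w(x),\qquad \dot w=a(x)+g^TBu,$$

and $g^TB=0$ exactly when $\nu\ge3$. Thus $w$ is the velocity of the coordinate $e^Tx$, and $a$ is its acceleration due to drift. A number $a$ is *admissible* if $\nu=2$, or if $\nu\ge3$ and $a>0$.

*Assumptions on problem parameters:* The free space $\mathcal M_{\rm free}$ is bounded and open, so every collision-free trajectory has positive clearance. The goal $\mathcal M_{\rm goal}\subset\mathcal M_{\rm free}$ is open, and $x_{\rm init}\in\mathcal M_{\rm free}\setminus Z$. The radius $r=r_N$ tends to zero.

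An *edge* $x\to x'$ is an optimal connection with $c^*[x,x']<r$, and a *path* is a sequence of consecutive edges. The *roadmap* consists of $x_{\rm init}$, $N$ independent uniform samples from $\mathcal M_{\rm free}$, and the collision-free edges among them. It *$\epsilon$-traces* $\pi$ if it contains a path from $x_{\rm init}$ with cost at most $c[\pi]+\epsilon$ and Fréchet distance at most $\epsilon$ from $\pi$.

A collision-free trajectory from $x_{\rm init}$ is *regular* if:

- its control is bounded and its endpoint is not in $Z$;
- each time at which $w=0$ has a neighborhood on which $\sigma\dot w$ is bounded below by a positive constant, for a sign $\sigma$.

It then has finitely many *reversals* $z_i\in Z$, with signs $\sigma_i$, and each $\sigma_ia(z_i)$ is admissible.

Throughout, $C$ is a positive constant that may change from line to line. It is independent of $N$ and $r$, and uniform over bounded sets of states. "W.h.p." means with probability tending to one. We use four standard facts about a Poisson process $\mathcal P$ of intensity $\rho$ [13], [14].

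- *Mecke:* The expected sum of $F(v_1,\dots,v_j;\mathcal P)$ over distinct points of $\mathcal P$ is $\rho^j\int\mathbb E\,F(v_1,\dots,v_j;\mathcal P\cup\{v_1,\dots,v_j\})\,dv$.
- *Harris:* Increasing events are positively correlated.
- *BK:* In a bounded region, the probability that increasing events occur on disjoint sets of points is at most the product of their probabilities.
- *Strong Markov:* If a moving hyperplane reveals $\mathcal P$ up to a stopping time, the unrevealed part is again Poisson.

## III. Local Connections in the Absence of Obstacles

### A. Small-Time Scaling

Let $P_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$, and put $\Lambda_r=\sum_jr^jP_j$. This map has determinant $r^{\tilde D}$, and its restriction to $Y$ has determinant $r^{q-2}$. Since $AV_j\subset V_{j+1}$,

$$A_r:=r\Lambda_r^{-1}A\Lambda_r\longrightarrow A_0:=\sum_jP_{j+1}AP_j\qquad(r\to0).$$

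The pair $(A_0,B)$ is controllable, because $A_0^{j-1}B=P_jA^{j-1}B$.

If the controls of two trajectories differ by $v$, their difference at time $rt$ is $\Lambda_r\xi(t)$, where $\dot\xi=A_r\xi+Bv(rt)$. This has two consequences.

**(S1)** For fixed $K$, every state reachable from $x$ at cost at most $Kr$ has the form $\bar x(rt)+\Lambda_r\xi$, with $0\le t\le K$ and $\|\xi\|\le C_K$. In particular, an edge has Euclidean diameter at most $Cr$.

**(S2)** The controllability Gramian of $(A_r,B)$ at time $\tau$ is invertible and continuous in $(r,\tau)\in[0,1]\times(0,\infty)$.

**Lemma III.1 (Reachable Volume).** *For $s\le1$, the set $R^+[x,s]$ and the set $\{x':R^+[x',s]\cap R^+[x,s]\neq\emptyset\}$ both have volume at most $Cs^{q-1}(|w(x)|+s)$.*

*Proof.* Both sets lie in $\{\bar x(t)+\Lambda_s\xi:|t|\le s,\ \|\xi\|\le C\}$. For the first, this is (S1). For the second, equate the two representations of a common point given by (S1), and flow backward to $x'$.

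The map $\Lambda_s^{-1}$ sends the containing set to the $C$-neighborhood of a curve of length

$$\int_{-s}^s\|\Lambda_s^{-1}f(\bar x(t))\|\,dt\le Cs^{1-\nu}(|w(x)|+s).$$

Such a neighborhood has volume at most $C(1+\text{length})$. Use $1\le s^{2-\nu}$ and multiply by $s^{\tilde D}$. ∎

**Lemma III.2 (Swept Cells).** *Let $\pi$ be a trajectory in a fixed bounded set with $\|u\|\le\bar u$, and put $b=1/(4+4\bar u^2)$. Suppose its duration is $T=m\Delta$, with $br/2\le\Delta\le br$. For $0<k<m$, define*

$$I_k=[(k-\tfrac14)\Delta,(k+\tfrac14)\Delta],\qquad S_k=\{x(t)+\Lambda_ry:\ t\in I_k,\ y\in Y,\ \|y\|\le\eta\}.$$

*If $\eta$ is small enough, then for any $v_k\in S_k$ the sequence $x(0),v_1,\dots,v_{m-1},x(T)$ is a path. Its cost is at most $c[\pi]+C\eta T$, and its Fréchet distance from $\pi$ is at most $Cr$. Moreover,*

$$\mu[S_k]\ge\eta^{n-1}r^{q-2}\ell_k/C,$$

*where $\ell_k$ is the length of the interval $\{e^Tx(t):t\in I_k\}$. The constants do not depend on $\eta$.*

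*Proof.* Write $v_k=x(t_k)+\Lambda_ry_k$, taking $y=0$ at the two endpoints. Then $(t_{k+1}-t_k)/r\in[b/4,3b/2]$. By (S2), a control correction of supremum norm at most $C\eta$ steers $v_k$ to $v_{k+1}$ in time $t_{k+1}-t_k$. The original piece costs at most $3r/8$, and the correction adds at most $C\eta(t_{k+1}-t_k)$. This gives the edges and the cost bound. The distance bound follows from (S1). For the volume, slice $S_k$ parallel to $Y$. ∎

### B. The Local Limit

Let $\hat A=\sum_{j\le\nu-2}P_{j+1}AP_j$, acting on $Y$, and let $\hat G[\tau]$ be the Gramian of the controllable pair $(\hat A,B)$ on $Y$. In $\mathbb R\times Y$, draw an edge $(t,y)\to(t',y')$ when $\tau=t'-t>0$ and

$$\tau+\|y'-e^{\hat A\tau}y\|^2_{\hat G[\tau]^{-1}}<1.\tag{1}$$

Let $\mathcal G_\lambda$ be this graph on the origin together with a Poisson process of intensity $\lambda$. Define the *height*

$$h_a(t,y)=at+g^TP_1y.$$

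For $\nu\ge3$, this is simply $at$.

The next lemma says that the coordinate $e^Tx$ acts as a clock. A negligible change of arrival time corrects any error in that coordinate.

**Lemma III.3 (Local Limit).** *Let $r\to0$, and let $x=x_r$ be bounded, with*

$$|w(x)|/r\to\infty,\qquad \rho r^{q-1}|w(x)|\to\lambda\in(0,\infty),\qquad a(x)\to a.$$

*Put $\Phi(t,y)=\bar x(rt)+\Lambda_ry$ and fix $K$. A Poisson process of intensity $\rho$ can be coupled with $\mathcal G_\lambda$ so that, w.h.p., $\Phi$ identifies the paths of at most $K$ edges from the origin with those from $x$. The number of Poisson points on these paths is dominated by a Poisson variable of bounded mean. Uniformly for bounded $p$,*

$$\big(w(\Phi(p))-w(x)\big)/r\to h_a(p).\tag{2}$$

*Proof.* On bounded sets, $e^T\Phi(t,y)=e^T\bar x(rt)$ has $t$-derivative $(1+o(1))rw(x)$. Hence $\Phi$ is injective there, with Jacobian $(1+o(1))r^{q-1}|w(x)|$. The pulled-back Poisson process therefore converges in total variation, on every bounded window, to one of intensity $\lambda$.

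A bounded multiple of $r^\nu$ in the $e$-coordinate is absorbed by changing $t$ by $O(r^{\nu-1}/|w(x)|)$. This moves $\bar x(rt)$ by $O(r^\nu/|w(x)|)$. Since $\Lambda_r^{-1}$ has norm $r^{1-\nu}$ on $Y$, the resulting change in $y$ is $O(r/|w(x)|)=o(1)$. Thus, for bounded $t,y,\zeta$,

$$\bar x(rt)+\Lambda_r(y+\zeta e)=\Phi(t+o(1),y+o(1)),\tag{3}$$

$$\Phi(t,y)=\bar x(r(t+o(1)))+\Lambda_r(y+\zeta e+o(1)).\tag{4}$$

By (S1) and (3), all the paths in question have their vertices in the image of one bounded window.

It remains to compare edges. Fix $p=(t,y)$ and $p'=(t',y')$, with $t\ne t'$ and without equality in (1). Almost surely, all pairs of points are of this kind.

Suppose $\Phi(p)\to\Phi(p')$ is an edge along a subsequence. By (3), its rescaled duration tends to $t'-t$, so $t'>t$. Its rescaled controls are bounded in $L^2$. A weak limit steers $y$ to $y'$ for $(\hat A,B)$, with duration plus energy at most $1$. Hence (1) holds.

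Conversely, suppose (1) holds. The optimal control for $(\hat A,B)$, applied to $(A_0,B)$, steers $y$ to $y'+\zeta e$ for some $\zeta$. By (4) and (S2), $\limsup c^*[\Phi(p),\Phi(p')]/r<1$.

Finally, (2) follows from $w(\Phi(t,y))-w(x)=\int_0^{rt}a(\bar x(s))\,ds+g^T\Lambda_ry$. ∎

## IV. Decay Rates in the Limit Graph

Let $p(\lambda,a,H)$ be the probability that $\mathcal G_\lambda$ contains a path from the origin to a point with $h_a\ge H$.

The maps $(t,y)\mapsto(t_0+t,\ y+e^{\hat At}y_0)$ preserve volume and edges, and they add a constant to $h_a$. The out-neighborhood $\mathcal B$ of the origin is bounded. Integrating over the ordered times of a path gives

$$\mathbb E\,\#\{K\text{-edge paths from the origin ending by time }T\}\le\frac{(C\lambda T)^K}{K!}.\tag{5}$$

**Lemma IV.1 (Decay Rate).** *For admissible $a$, the limit*

$$\gamma(\lambda,a)=\lim_{H\to\infty}-H^{-1}\log p(\lambda,a,H)$$

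*exists and is nonincreasing in both arguments, and $p(\lambda,a,H)\le e^{-\gamma(\lambda,a)H}$. The function*

$$\kappa(a)=\frac{2q}{q-1}\int_0^\infty\gamma(\lambda,a)\,d\lambda\tag{6}$$

*is finite, positive, continuous and nonincreasing. If $\nu\ge3$, then $\kappa(a)=\kappa(1)/a$.*

*Proof.* By (5), only finitely many points are reached in bounded time. Restarting at the earliest reached point of height at least $H$ gives

$$p(\lambda,a,H+H')\ge p(\lambda,a,H)\,p(\lambda,a,H').$$

Subadditivity yields the limit and the exponential bound. Monotonicity is immediate.

For admissible $a$, we have $h_a\ge1/C$ on a subset of $\mathcal B$ of positive volume. For $\nu=2$, take $t$ small and $y$ of order $\sqrt t$. Therefore

$$\gamma(\lambda,a)\le-C\log(1-e^{-\lambda/C}),$$

which is integrable on $(0,\infty)$. If $\lambda\mu[\mathcal B]<1$, counting paths gives $\gamma>0$, since reaching height $H$ takes at least $H/C$ edges. So $0<\kappa<\infty$.

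For $\nu\ge3$, the identity $h_a=at$ gives the formula for $\kappa$.

For $\nu=2$, edges are translation invariant and

$$\mathcal B=\{(t,y):t>0,\ t+\|y\|_*^2/t<1\}$$

for a Euclidean norm $\|\cdot\|_*$. Choose $y_0\in Y$ with $g^Ty_0=1$, and for $\delta>0$ put $S(t,y)=(t,y+\delta ty_0)$. Then $h_{a+\delta}=h_a\circ S$. Since $2\|y\|_*\le t+\|y\|_*^2/t$, we have $S\mathcal B\subset k\mathcal B$, where $k=1+\delta\|y_0\|_*+\delta^2\|y_0\|_*^2$.

The map $S/k$ thus takes edges to edges and multiplies intensity by $k^n$. It follows that $\gamma(\lambda,a+\delta)\ge\gamma(k^n\lambda,a)/k$. Hence $k^{-n-1}\kappa(a)\le\kappa(a+\delta)\le\kappa(a)$, which proves continuity. ∎

Replacing $e$ by $-e$ reverses the signs of $g$, $w$ and $a(\cdot)$. It leaves the function $\kappa$ unchanged, by the symmetry $y\mapsto-y$. It is therefore enough to study crossings on which $w$ increases.

**Lemma IV.2 (Finite-Size Estimate).** *Let $\mathcal E_K$ be the set of endpoints of $K$-edge paths from the origin, and let $\alpha<\alpha'$ be admissible. Then*

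$$\mathbb E\sum_{p\in\mathcal E_K}e^{\theta h_\alpha(p)}\to0\qquad(K\to\infty),$$

*uniformly over bounded $\lambda$ and over $\theta$ in a compact subset of $(0,\infty)$, subject to $\theta\le\gamma(\lambda,\alpha')$.*

*Proof.* Heights in $\mathcal E_K$ are at most $CK$. By (5), points with $t\le\delta K$ contribute at most $e^{CK}(C\lambda\delta)^K$. Fix $\delta$ so that this is at most $2^{-K}$.

Since $\hat A$ is nilpotent, $\mathcal E_K$ lies in a deterministic set of volume at most $CK^C$. If an inserted point $p$ belongs to $\mathcal E_K$, then its predecessor has $h_{\alpha'}$-height at least $h_{\alpha'}(p)-C$. By Lemma IV.1, this has probability at most $Ce^{-\theta h_{\alpha'}(p)}$. By Mecke, points with $t>\delta K$ contribute at most $CK^Ce^{-\theta(\alpha'-\alpha)\delta K}$. ∎

## V. The Threshold for Probabilistic Exhaustivity

We first work with Poisson samples and ignore obstacles. In the next two lemmas, $\rho\asymp N$ and

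$$\chi=\rho r^q,\qquad \chi\log N\to\beta\in(0,\infty).$$

In particular, $r=N^{-1/q+o(1)}$. Define the *level* $h(x)=w(x)/r$ and the *signed local intensity* $\lambda(x)=\chi h(x)$. An edge changes the level by at most $C$. By Lemma III.3, the graph near $x$ resembles $\mathcal G_{|\lambda(x)|}$ when $|\lambda(x)|$ is of order one.

**Lemma V.1 (Forbidden Reversals).** *Let $\alpha$ be admissible with $\beta<\kappa(\alpha)$. Fix $\delta>0$ and a bounded set $X$, and let $\mathcal P$ be Poisson with intensity $\rho$. W.h.p., the following hold for paths with vertices in $(\mathcal P\cap X)\cup\{x_{\rm init}\}$.*

*(a) No path from $\{w\le-\delta\}$ to $\{w\ge\delta\}$ has $a\le\alpha$ at all of its vertices with $|w|\le\delta$.*

*(b) If $\nu\ge3$, no simple path with both ends in $\{|w|\ge\delta\}$ has an edge that meets $Z$ at a point where $|a|\le\alpha-\delta$.*

*Proof.* Choose $\alpha'>\alpha$ with $\beta<\kappa(\alpha')$. There are $\bar\lambda$ and a continuous positive function $\theta\le\gamma(\cdot,\alpha')$ on $[0,\bar\lambda]$ such that

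$$\Theta:=2\int_0^{\bar\lambda}\theta>\beta\,\frac{q-1}q.\tag{7}$$

To obtain $\theta$, average $\gamma(\cdot,\alpha')$ over short intervals to the right. Extend $\theta$ evenly, and by a constant beyond $\bar\lambda$. Put

$$\psi(x)=\frac1\chi\int_0^{\lambda(x)}\theta,\qquad \mathcal L=\{x\in X:\ |\lambda(x)|\le\bar\lambda,\ a(x)\le\alpha\}.$$

An edge changes $\psi$ by at most $C$. For large $N$, the layer $\mathcal L$ lies in $\{|w|<\delta\}$ and does not contain $x_{\rm init}$.

Let $\mathcal E_K(x)$ be the set of endpoints of simple $K$-edge paths from $x$ through $\mathcal P$. We claim that, for some fixed $K$ and all large $N$,

$$\sup_{x\in\mathcal L}\ \mathbb E\sum_{v\in\mathcal E_K(x)}e^{\psi(v)-\psi(x)}\le\frac12.\tag{8}$$

Choose $K$ so that the expectation in Lemma IV.2, with $\theta=\theta(\lambda)$, is at most $1/4$ for all $\lambda\le\bar\lambda$. If (8) fails infinitely often, take violating states with $|\lambda(x)|\to\lambda$ and $a(x)\to a\le\alpha$.

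- If $\lambda>0$, then (2) gives $\psi(\Phi(p))-\psi(x)\to\theta(\lambda)h_a(p)$, and $h_a\le h_\alpha$ on reached points. By Lemma III.3, the expectation has upper limit at most $1/4$.
- If $\lambda=0$, then by Lemma III.1 the expected out-degree tends to zero, uniformly over states within $K$ edges of $x$. The weights are bounded, so the expectation tends to zero.

This proves (8).

Consider the tuples $(v_0,\dots,v_j)$ that occur as every $K$th vertex of a simple path in $\mathcal L$. Let $\mathcal N_j$ be the sum of $e^{\psi(v_j)-\psi(v_0)}$ over these tuples. The $j$ blocks have disjoint interior vertices. Mecke, BK and (8) therefore give

$$\mathbb E\,\mathcal N_j\le\rho\,\mu[\mathcal L]\,2^{-j}\le N^{1-1/q+o(1)}\,2^{-j},\tag{9}$$

where we used $\mu[\mathcal L]\le Cr/\chi$.

Take a path of the kind excluded in (a). Consider its first vertex with $\lambda>\bar\lambda$ and the last earlier vertex with $\lambda<-\bar\lambda$. After erasing loops, the vertices strictly between them form a simple path in $\mathcal L$ on which $\psi$ increases by at least $\Theta/\chi-C$. Hence

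$$\sum_j\mathcal N_j\ge e^{\Theta/\chi-C}=N^{\Theta/\beta+o(1)}.$$

By (7), (9) and Markov's inequality, this has probability tending to zero.

For (b), restrict $\mathcal L$ further to $|a|\le\alpha$. Since $\nu\ge3$, we now have $|h_a|\le h_\alpha$ on reached points. So (8) holds with exponent $|\psi(v)-\psi(x)|$, and (9) holds with weights $\exp\sum_i|\psi(v_i)-\psi(v_{i-1})|$.

An edge of the kind excluded in (b) has both ends in $\mathcal L$, and $|\psi|\le C$ there. Take the maximal subpath in $\mathcal L$ containing this edge. If it leaves through $|\lambda|>\bar\lambda$ at both ends, its weight is at least $e^{\Theta/\chi-C}$, and this is excluded as before. Otherwise it leaves through $|a|>\alpha$, so it has at least $\delta/(Cr)$ edges. All weights are at least one, so (9) excludes this case too. ∎

**Lemma V.2 (Available Reversals).** *Let $z\in Z$, with $a(z)$ admissible and $\kappa(a(z))<\beta$. Fix $\delta>0$ and a ball $U$ centered at $z$, and put $L=\log^3N$. Let $\mathcal P_0,\dots,\mathcal P_3$ be independent Poisson processes with intensities $\rho,\delta\rho,\delta\rho,\delta\rho$. W.h.p., their union contains a path in $U$, with at most $CL$ edges, from $\{h\le-L\}$ to $\{h\ge L\}$.*

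*Proof.* Shrink $U$ so that $a>\alpha$ on $U$ for an admissible $\alpha$ with $\kappa(\alpha)<\beta$, and so that some constant control $u_0$ gives $\dot w\ge1/C$ on $U$.

A *seed* is a state in the concentric ball of half the radius with $-3L\le h\le-2L$. Every path constructed below starts at a seed and has $O(L)$ edges. It therefore has diameter $O(Lr)$ and stays in $U$. We use two kinds of moves.

*Coarse moves.* From a state $x$, follow $u_0$ and place the cells of Lemma III.2, with $\Delta=br$ and a fixed small $\eta$. The levels $h_k=h(x(k\Delta))$ have increments in $[1/C,C]$, and points of $S_k$ have level $h_k+O(1)$.

On one half of $I_k$, the velocity $w$ has constant sign and $|w|\ge r|h_k|+|t-k\Delta|/C$. Thus $\ell_k\ge r^2(1+|h_k|)/C$. A process of intensity $\delta\rho$ therefore meets $S_k$ with probability at least $\exp(-\phi(\chi(1+|h_k|)))$, where

$$\phi(s)=-\log(1-e^{-\delta s/C})$$

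is decreasing and integrable on $(0,\infty)$.

Suppose $-3L\le h(x)\le h'\le L$. By Harris and comparison of the sum with an integral, the process contains a path of $O(L)$ edges from $x$ to a level in $[h',h'+C]$ with probability at least

$$\exp\Big(-\frac C\chi\int_{\lambda(x)}^{\chi h'}\phi(|s|)\,ds-C\log\log N\Big).\tag{10}$$

The last term accounts for a bounded number of cells, each contributing at most $\phi(\chi)$.

*Fine moves.* Choose $\lambda_0>0$ small and $\lambda_m$ large. Then choose a fine partition $\lambda_0<\dots<\lambda_m$ and a small $\xi>0$. Since $\kappa(\alpha)<\beta$, we can arrange that

$$\Theta:=2\sum_{i<m}\big(\gamma(\lambda_i,\alpha)+\xi\big)(\lambda_{i+1}-\lambda_i)+2C\int_{(0,\lambda_0)\cup(\lambda_m,\infty)}\phi\ <\ \beta\,\frac{q-1}q,\tag{11}$$

where $C$ is the constant in (10).

By the definition of $\gamma$, there are $H$ and $K$ such that each $\mathcal G_{\lambda_i}$ reaches $h_\alpha\ge H+1$ within $K$ edges with probability strictly greater than

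$$p_i=e^{-(\gamma(\lambda_i,\alpha)+\xi)H}.$$

Apply Lemma III.3 along subsequences, using monotonicity in $\lambda$ and $a$. For large $N$ and every $x\in U$ with $|\lambda(x)|\in[\lambda_i,\lambda_{i+1}]$, the following then has probability at least $p_i$:

> There is a path from $x$ through $\mathcal P_0$, with at most $K$ edges, that raises the level by at least $H$. Along its vertices, the $e$-coordinate moves strictly in the direction given by the sign of $w(x)$.

Such a path stays on one side of $Z$. Among the possible endpoints $v$, choose the one minimizing $|e^T(v-x)|$. This is a stopping rule for a hyperplane parallel to $Y$, sweeping through that side of $Z$. The next move uses only points beyond the hyperplane, so it has the same conditional probability bound.

On each side of $Z$, at most $1+(\lambda_{i+1}-\lambda_i)/(\chi H)$ moves start in the $i$th interval. They all succeed with conditional probability at least

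$$\exp\Big(-\chi^{-1}\big(\gamma(\lambda_i,\alpha)+\xi\big)(\lambda_{i+1}-\lambda_i)-O(1)\Big).\tag{12}$$

*One attempt.* From a seed $x$, proceed in five stages:

1. a coarse move through $\mathcal P_1$ to $\lambda=-\lambda_m$;
2. fine moves through $\mathcal P_0\cap\{w<0\}$ to $\lambda=-\lambda_0$;
3. a coarse move through $\mathcal P_2$ to $\lambda=\lambda_0$;
4. fine moves through $\mathcal P_0\cap\{w>0\}$ to $\lambda=\lambda_m$;
5. a coarse move through $\mathcal P_3$ to $h=L$.

Each stage overshoots its target by a bounded number of levels. The five stages use independent point sets, and together they have at most $C_1L$ edges.

Let $F_x$ be the event that some path of at most $C_1L$ edges leads from $x$ to $\{h\ge L\}$. By (10)–(12), uniformly over seeds,

$$\mathbb P[F_x]\ge e^{-\Theta/\chi-O(\log\log N)}=N^{-\Theta/\beta-o(1)}.$$

*Many attempts.* The event $F_x$ depends only on the points in $R^+[x,C_1Lr]$. The seeds occupy volume at least $r/C$. By Lemma III.1, the seeds whose reachable sets meet that of a given seed occupy volume at most $C(Lr)^q$. A maximal family of seeds with disjoint reachable sets therefore has at least

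$$r^{1-q}L^{-q}/C=N^{1-1/q-o(1)}$$

members. Their events are independent, and $\Theta/\beta<1-1/q$, so one of them occurs w.h.p. Delete the seed from the resulting path. The first remaining vertex has level at most $-2L+C\le-L$. ∎

For a regular trajectory, define

$$\kappa[\pi]=\max_i\kappa\big(\sigma_ia(z_i)\big),$$

with $\kappa[\pi]=0$ if there are no reversals.

**Theorem V.3 (Sharp Threshold for Exhaustivity).** *Under the assumptions of Section II, let $\pi$ be regular, and let $\beta_N=Nr_N^q\log N/\mu[\mathcal M_{\rm free}]$.*

*(a) If $\liminf\beta_N>\kappa[\pi]$, then for every $\epsilon>0$ the roadmap $\epsilon$-traces $\pi$ w.h.p.*

*(b) If $\limsup\beta_N<\kappa[\pi]$, then for some $\epsilon>0$, w.h.p. the roadmap does not $\epsilon$-trace $\pi$.*

*Proof.* Tracing is monotone in $r$. In either case we may therefore assume that $\beta_N$ is a positive constant on the stated side of $\kappa[\pi]$.

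(a) Put $\rho=N/((1+5\delta)\mu[\mathcal M_{\rm free}])$, with $\delta$ so small that $\beta=\lim\chi\log N>\kappa[\pi]$. Take independent Poisson processes $\mathcal P_0$, of intensity $\rho$, and $\mathcal P_1,\dots,\mathcal P_4$, of intensity $\delta\rho$. Their restrictions to $\mathcal M_{\rm free}$ can be coupled to be contained in the sample w.h.p.

Let $t_1<\dots<t_j$ be the reversal times, and fix a small $\eta>0$. By Lemma V.2, w.h.p. there is, within distance $\eta$ of each $z_i$, a path of cost $O(Lr)=o(1)$ from some $x_i^-$ to some $x_i^+$, where

$$\sigma_ih(x_i^-)\le-L,\qquad \sigma_ih(x_i^+)\ge L.$$

Condition on these paths, which do not use $\mathcal P_4$. Put $t_0=0$, $t_{j+1}=T$, $x_0^+=x_{\rm init}$ and $x_{j+1}^-=x(T)$.

On each interval $[t_i,t_{i+1}]$, add to the control of $\pi$ the minimum-energy correction that makes this piece run from $x_i^+$ to $x_{i+1}^-$. The state, the control, $\dot w$ and the cost all change by $O(\eta)$, uniformly. Near each reversal time, $\dot w$ keeps its sign. Elsewhere, $|w|$ stays bounded away from zero. Hence $|w|\ge Lr$ along every corrected piece, and $w$ has constant sign on it.

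Cover these pieces with the cells of Lemma III.2. There are $O(1/r)$ cells, and each has $\ell_k\ge Lr^2/C$. For fixed $\eta$, the expected number of points of $\mathcal P_4$ in each cell is thus at least $\chi L/C\ge(\log N)^2/C$. By a union bound, all cells are occupied w.h.p.

Join the resulting paths to the reversal paths, and discard the final state $x(T)$, which is not a sample. The cost is at most $c[\pi]+O(\eta)+o(1)$, and the Fréchet distance from $\pi$ is $O(\eta)+o(1)$. For small $\eta$, the path is collision-free and $\epsilon$-traces $\pi$.

(b) W.h.p., the sample is contained in a Poisson process of intensity $(1+N^{-1/3})N/\mu[\mathcal M_{\rm free}]$, which has the same limit $\beta$. Choose a reversal attaining $\kappa[\pi]$, and orient $e$ so that $\sigma_i=1$. By continuity, there is $\alpha>a(z_i)$ with $\beta<\kappa(\alpha)$.

For some $\delta>0$, a short arc of $\pi$ around $z_i$ runs from $\{w\le-2\delta\}$ to $\{w\ge2\delta\}$ inside $\{a<\alpha\}$. For small $\epsilon$ and large $N$, any $\epsilon$-tracing path contains a subpath excluded by Lemma V.1(a). ∎

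## VI. Limiting Cost of DFMT\* and DPRM\*

DPRM\* returns a cheapest roadmap path to the goal. DFMT\* [5] grows a tree, keeping an unexplored set $\mathcal W$ and a wavefront $\mathcal H$, initially $\{x_{\rm init}\}$. In each iteration it selects a vertex $z\in\mathcal H$ of least tree cost, and stops if $z$ is in the goal.

Otherwise, for every $x\in\mathcal W$ with an edge $z\to x$, it finds the parent in $\mathcal H$ that would give $x$ the least cost. It adds $x$ to the tree if that one edge is collision-free. The added vertices then move from $\mathcal W$ to $\mathcal H$, and $z$ leaves $\mathcal H$. The algorithm fails if $\mathcal H$ becomes empty.

The following comparison is essentially that of [2]. We include the proof because our radius is smaller.

**Lemma VI.1 (Cost Comparison).** *Let $x_{\rm init}=y_0,\dots,y_K\in\mathcal M_{\rm goal}$ be a roadmap path such that every edge entering one of its vertices is collision-free. Then DFMT\* returns a path of no greater cost.*

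*Proof.* Erase loops, and repeatedly delete any vertex whose two incident edges have total cost below $r$. This does not increase the cost. The partial costs $s_k$ then satisfy $s_{k+2}\ge s_k+r$.

We claim that at the start of every iteration, the largest $k$ with $y_k\notin\mathcal W$ satisfies $y_k\in\mathcal H$ and $\mathrm{Cost}(y_k)\le s_k$. This holds initially. Assuming it, we have $\mathrm{Cost}(z)\le s_k$, and there are three cases.

- If $y_{k+1}$ is added, its cost is at most $s_{k+1}$, because $y_k$ is a candidate parent.
- If some $y_j$ with $j\ge k+2$ is added, its cost is at most $\mathrm{Cost}(z)+r\le s_j$.
- If neither happens and the algorithm continues, then $z\ne y_k$, so $y_k$ remains in $\mathcal H$.

The claim follows. Thus $\mathcal H$ never empties, and the algorithm stops with $\mathrm{Cost}(z)\le s_K$. ∎

For $\beta\in(0,\infty]$, define

$$J(\beta)=\inf\{c[\pi]:\ \pi\text{ is regular, ends in }\mathcal M_{\rm goal},\text{ and }\kappa[\pi]<\beta\}.$$

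This function is nonincreasing, with values in $[0,\infty]$. For $\nu\ge3$, the condition $\kappa[\pi]<\beta$ is the state constraint

$$|a(x(t))|>\kappa(1)/\beta\quad\text{whenever}\quad w(x(t))=0.\tag{13}$$

**Theorem VI.2 (Limiting Cost).** *Under the assumptions of Section II, suppose $\beta_N\to\beta\in(0,\infty]$. Let $c_N$ be the cost returned by DFMT\* or DPRM\*, with $c_N=\infty$ on failure.*

*(a) For every $\epsilon>0$, w.h.p. $c_N\le J(\beta)+\epsilon$. Moreover, $J(\infty)$ is the optimal cost of the original problem. In particular, both planners are asymptotically optimal in probability if $\beta=\infty$.*

*(b) Suppose $w(x_{\rm init})<0$ and $w>0$ on the closure of $\mathcal M_{\rm goal}$. If $\beta<\kappa(\alpha)$ for some admissible $\alpha$ exceeding $a$ on $Z\cap\overline{\mathcal M}_{\rm free}$, then both planners fail w.h.p.*

*(c) Suppose $\nu\ge3$ and the closure of $\mathcal M_{\rm goal}$ misses $Z$. If $\beta<\infty$ and $J$ is right-continuous at $\beta$, then $c_N\to J(\beta)$ in probability. This covers all but countably many $\beta$.*

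*Proof.* (a) If $J(\beta)<\infty$, trace a nearly optimal trajectory in the definition of $J(\beta)$, using Theorem V.3(a). For a small tolerance, the tracing path ends in the goal and has clearance bounded below. By (S1), Lemma VI.1 applies for large $N$.

To identify $J(\infty)$, take any feasible trajectory of finite cost. The free space and the goal are open, so we may make its control smooth at arbitrarily small extra cost.

Since $g\perp V_{\nu-2}$ and $g^TA^{\nu-2}B\ne0$, linear feedback provides a smooth control variation whose effect on $w$ is exactly $t^{\nu-1}$. Add $s$ times this variation. By Sard's theorem, there are arbitrarily small regular values $s$ of $t\mapsto-w(x(t))/t^{\nu-1}$ on $(0,T]$ that differ from its value at $T$. For such $s$, the perturbed trajectory is regular.

(b) For small $\delta$, we have $a\le\alpha$ on $\overline{\mathcal M}_{\rm free}\cap\{|w|\le\delta\}$. Embed the sample in a Poisson process as in Theorem V.3(b), and apply Lemma V.1(a).

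(c) Fix $\beta'>\beta$. Apply Lemma V.1(b) with $\alpha=\kappa(1)/\beta'+\delta$, taking $\delta$ so small that $\beta<\kappa(\alpha)$ and $|w|\ge\delta$ at the start and on the goal. Any returned path is simple, so w.h.p. it meets $Z$ only where $|a|>\kappa(1)/\beta'$. Its control is bounded and $\dot w=a$. It is therefore regular and satisfies (13) with $\beta'$ in place of $\beta$.

Hence $c_N\ge J(\beta')$ w.h.p. Let $\beta'\downarrow\beta$ and combine with (a). ∎

**Corollary VI.3 (Failure or Optimality).** *Suppose in addition that $\nu=2$, that $a=0$ on $Z$, and that $Z$ strictly separates $x_{\rm init}$ from the closure of the goal. Both planners fail w.h.p. if $\beta<\kappa(0)$, and are asymptotically optimal in probability if $\beta>\kappa(0)$.*

*Proof.* The first statement follows from part (b) and the continuity of $\kappa$. For the second, $\kappa[\pi]\le\kappa(0)$ for every regular $\pi$, so $J(\beta)=J(\infty)$. ∎

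## VII. Examples

*Double integrator.* For a point mass on a line with $R=1$, we have $q=\tilde D=3$, and Corollary VI.3 applies. The critical radius for a problem that requires a reversal is

$$r_N=\left(\frac{\kappa(0)\,\mu[\mathcal M_{\rm free}]}{N\log N}\right)^{1/3},$$

whereas the radius of [5] has order $(\log N/N)^{1/3}$.

In the limit graph, $\mathcal B$ is the disc $(t-\frac12)^2+y^2<\frac14$ and the height is $y$. Put

$$M(\theta)=\int_{\mathcal B}e^{\theta y}\,dt\,dy=\frac{\pi\,\mathrm I_1(\theta/2)}{\theta},$$

where $\mathrm I_1$ is the modified Bessel function. The expected sum of $e^{\theta y}$ over all $K$-edge paths is $(\lambda M(\theta))^K$. Hence $\gamma(\lambda,0)\ge\theta$ whenever $\lambda M(\theta)<1$, and

$$\kappa(0)\ge3\int_0^\infty\frac{d\theta}{M(\theta)}=\frac{12}\pi\int_0^\infty\frac{t\,dt}{\mathrm I_1(t)}\approx21.3.$$

*Planar quadrotor.* The linearization about hover has controllability indices $(4,2)$, so $\tilde D=13$ and $q=11$. Here $w$ is the horizontal velocity and $a$ is proportional to the tilt angle. At radius of order $(N\log N)^{-1/11}$, under the hypotheses of Theorem VI.2(c), the planners converge to the optimal cost for a vehicle that may change horizontal direction only when tilted beyond a fixed angle. That angle is inversely proportional to $\beta$, and the constraint comes entirely from sampling.

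## VIII. Discussion and Conclusions

For systems with a single largest controllability index, the ability to reverse has a sharp threshold that a typical neighbor count does not reveal. At the critical scale, Lemmas III.1 and III.2 show that a fixed state in $\mathcal M_{\rm free}\setminus Z$ has $N^{1/q+o(1)}$ expected out-neighbors. Whether the roadmap can turn around is nevertheless decided by rare chains of samples in a layer of width $O(r\log N)$.

The assumption $x_{\rm init}\notin Z$ is needed. By Lemma III.1, a root on $Z$ has expected out-degree $O(1/\log N)$ at the critical scale, so such a query needs a larger radius at its start. If the largest controllability index is repeated, as for a point mass in the plane, the analogue of $Z$ has codimension at least two and does not separate the state space. Our theorems do not address that case.

Three questions remain open. We have not evaluated $\kappa$ in closed form, and we do not describe the window in which $\beta_N\to\kappa[\pi]$. For $\nu=2$ with nonzero drift acceleration on $Z$, the tracing threshold is sharp, but we have not proved that the returned cost converges to $J(\beta)$ at intermediate values of $\beta$.
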